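# Recycling random projections in linear and convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing the constraints $Ax=b$ of a feasible convex program on a compact domain $X$ by $k$ random combinations leaves a residual $O(w/\sqrt k)$, where $w$ bounds the Gaussian width of $AX$. We determine how much can be gained by going back to the data. Given $w$ and a bound $\Lambda$ on a Lagrange multiplier, $r\le k$ rounds of $k$ products with $A$ and $A^\top$ yield a point with expected residual $O(w/\sqrt{kr^3})$ and expected objective error $O(\Lambda w/\sqrt{kr^3})$. The constants are universal and $X$ is any compact convex set. In the worst case no randomized algorithm improves this residual by more than a constant factor, even on linear programs. The method makes a single random projector do the work of many independent ones.

## 1 Introduction

Random projections shorten a Linear Program (LP) by replacing its equality constraints with a few random combinations. The same can be done for any program of the form

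$$\mathscr P\equiv\min\{f(x)\mid Ax=b\ \wedge\ x\in X\},\tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex, $f$ is continuous and convex, and $A$ is $m\times n$. Constraints which are not to be aggregated are included in $X$. We assume that $\mathscr P$ is feasible and denote its optimal value by $v(\mathscr P)$.

Liberti, Poirion and Vu [15, 20] showed that a random projection approximately preserves the optimal value of a bounded LP. They also found that solutions of the projected LP are usually infeasible in the original one, so that a solution must be recovered by going back to $A$. For a single projection with $k$ rows, the errors are now well understood [7, 16]. The residual is $O(w/\sqrt k)$, where $w$ bounds the Gaussian width of $AX$. This is the low $M^*$ estimate of convex geometry [9].

We ask how accurate the best recovery procedure can be. A *$(k,r)$-algorithm* knows $f,X,b,w$ and accesses $A$ in $r$ rounds. In each round it submits at most $k$ vectors $y$ and at most $k$ vectors $x$, and receives the aggregated rows $y^\top A$ and the products $Ax$. It may be randomized, and may compute anything between rounds. We prove that for $r\le k$ the best worst-case residual is

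$$\Theta\!\left(\frac{w}{\sqrt{k\,r^{3}}}\right).\tag{2}$$

The upper bound (Thm. 3.3) holds for every $X$. For non-constant $f$ it uses a bound on a Lagrange multiplier, and also controls the objective. The lower bound (Thm. 4.2) holds for feasibility LPs of polynomial size. For $r>k$ our upper bound is $O(w/(kr))$, and we do not know whether it is optimal.

A residual $O(w/\sqrt{kr^2})$ is easy to obtain. One collects about $kr$ random rows, and then repeatedly aggregates the constraints with the last residual as weight vector, as in [8]. The residuals are orthogonal, so averaging them gains a factor $\sqrt r$.

The last factor $\sqrt r$ comes from reusing the random rows. We let the iterates depend on the projector only through a few matrix-vector products. We then add valid constraints which eliminate exactly the directions involved in those products. On the remaining feasible set, the old projector is distributed as a new one. Each reuse either produces a small residual or lowers a potential akin to the Gaussian width, and the latter cannot happen often.

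The closest earlier results concern the simplex. Karmarkar, O'Carroll and Sidford [12] solve ball-simplex games with $\tilde O(\epsilon^{-2/3})$ sequential products; see also [11]. For feasibility on the simplex with unit columns, this is Eq. (2) at $k=1$ up to logarithms, and the exponent is optimal [13, 21]. These methods rely on the entropic geometry of the simplex, which a general domain does not have. The iterative Hessian sketch [17] allows general domains, but needs as many rows as the squared width of a normalized tangent cone, which can be of order $m$.

Several of our tools are borrowed. Conditioning a Gaussian matrix on its products is the technique of [1, 2], and hidden random blocks give lower bounds for linear systems in [3, 6]. Mean width serves as a potential for nested convex bodies in [5]. Gaussian smoothing is used in parallel optimization in [4], and a random objective already appears in the recovery step of [15].

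Sect. 2 collects the facts we need about random projections. Sect. 3 presents the algorithm and its analysis, and Sect. 4 the lower bound. Sect. 5 discusses applications and limitations.

## 2 Random projections

Norms are Euclidean, and $P_U$ is the orthogonal projection on a subspace $U$. The letters $C,c$ denote positive universal constants which may change from line to line. A *Gaussian* vector or matrix has independent $\mathcal N(0,1)$ entries. For a non-empty bounded $S\subset\mathbb R^m$ and a Gaussian vector $g$, the Gaussian width and the radius of $S$ are

$$\omega(S)=\mathsf E\sup_{z\in S}\langle g,z\rangle,\qquad \mathsf{rad}(S)=\sup_{z\in S}\|z\|.$$

The width is invariant under translations. We use the following form of the Johnson-Lindenstrauss lemma.

**2.1 Theorem ([14]; see also [19, Sect. 9.1])**
*Let $T$ be an $N\times m$ Gaussian matrix and $s\ge0$. With probability at least $1-2e^{-s^2}$,*

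$$\sup_{z\in S}\big|\|Tz\|-\sqrt N\|z\|\big|\le C\big(\omega(S)+s\,\mathsf{rad}(S)\big).$$

Integrating the tail gives

$$\mathsf E\sup_{z\in S}\big(\|Tz\|-\sqrt N\|z\|\big)^2\le C\big(\omega(S)^2+\mathsf{rad}(S)^2\big).\tag{3}$$

The next fact is standard [1, 2].

**2.2 Lemma**
*Let $T$ be Gaussian. Consider a finite sequence of products $Tu$ and $T^\top z$, where each vector is a measurable function of the earlier products and of random data independent of $T$. Let $U$ and $Z$ be the spans of the vectors $u$ and $z$. Conditionally on the data and the products, $P_{Z^\perp}TP_{U^\perp}$ is a Gaussian matrix from $U^\perp$ to $Z^\perp$.*

*Proof.* We use induction. The products determine $TP_U$ and $P_ZT$. A new product therefore reveals only the action of the remaining block, or of its transpose, on one known vector. In suitable orthonormal bases this is one column or one row of the block, and the other entries are independent of it. □

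We also need a localized version of Thm. 2.1.

**2.3 Lemma**
*Let $S$ be compact with $\mathsf{rad}(S)\le\rho$, and let $w>0$. Let $D:S\to[0,\infty]$ be lower semicontinuous, and suppose that every non-empty set $S_\delta=\{z\in S\mid D(z)\le\delta\}$ with $\delta>0$ satisfies $\omega(S_\delta)\le\sqrt{2w\delta}$. Let $T$ be Gaussian with at least $N$ rows. Then every random $z\in S$, possibly depending on $T$, satisfies*

$$N\,\mathsf E\|z\|^2\le C\big(\mathsf E\|Tz\|^2+w\,\mathsf E D(z)+\rho^2\big).$$

*Proof.* We may assume $\rho>0$. For $j\ge0$, apply Thm. 2.1 to $S_{\delta_j}$, where $\delta_j=4^j\rho^2/w$, with parameter $s+2^j$. The failure probabilities sum to at most $e^{-s^2}$. If $j$ is the least index with $z\in S_{\delta_j}$, then $2^j\rho\le\rho+2\sqrt{wD(z)}$. Hence, with probability at least $1-e^{-s^2}$, all $z\in S$ satisfy

$$\sqrt N\|z\|\le\|Tz\|+C\sqrt{wD(z)}+C(1+s)\rho .$$

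Square this inequality and integrate the tail. □

## 3 Recovering an approximate optimum

We write $u(x)=Ax-b$ and fix a known $w>0$ with $w\ge\omega(AX)=\omega(u(X))$.

### 3.1 The algorithm

The parameters are positive integers $N,R,q$ with $qR\le N$, and a weight $\kappa>0$. Sample independent Gaussian matrices $T_0$, of size $N\times m$, and $T$, of size $2N\times m$. Let

$$X_1=\{x\in X\mid T_0Ax=T_0b\}.$$

Phase $t$, for $t=1,\ldots,R$, has two steps.

1. For $i=1,\ldots,q$, take a new Gaussian vector $g_i\in\mathbb R^m$ and let
$$y_i=-\frac1{qw}\sum_{j<i}T^\top Tu_j,\qquad x_i\in\arg\max_{x\in X_t}\big(\langle g_i+y_i,u(x)\rangle-\kappa f(x)\big),\qquad u_i=u(x_i).\tag{4}$$
2. Let $\bar x_t=\frac1q\sum_ix_i$ and
$$X_{t+1}=\{x\in X_t\mid \langle u_i,u(x)\rangle=0\ \wedge\ \langle Tu_i,Tu(x)\rangle=0\ \text{ for all } i\le q\}.\tag{5}$$

The output is

$$\hat x=\frac1h\sum_{t\le R}t\,\bar x_t,\qquad h=\frac{R(R+1)}2 .$$

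Ties in Eq. (4) are broken by a measurable rule which depends only on that subproblem, for instance by least norm. All added constraints are aggregations of $Ax=b$, so every $X_t$ contains the feasible set of $\mathscr P$. Each subproblem has at most $3N$ aggregated rows, and it is an LP whenever $\mathscr P$ is.

The products of $A$ with $T_0$, $T$ and all the vectors $g_i$ can be computed at the start. They amount to at most $4N$ rows. Step 1 then needs no access to $A$, because $Tu_j=TAx_j-Tb$ and $\langle T^\top Tu_j,u(x)\rangle=\langle Tu_j,TAx-Tb\rangle$. Only the first family of constraints in Eq. (5) requires new products: one round for the $Ax_i$ and one for the $u_i^\top A$.

### 3.2 The progress made in one phase

Let $\phi=\kappa(f-v(\mathscr P))$. Replacing $\kappa f$ by $\phi$ does not change the algorithm. With the expectation taken only over an independent Gaussian vector $g$, define

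$$\Phi_t(y)=\mathsf E_g\max_{x\in X_t}\big(\langle g+y,u(x)\rangle-\phi(x)\big),\qquad W_t=\Phi_t(0),$$

$$D_t(z)=\sup_{y\in\mathbb R^m}\big(\langle y,z\rangle-\Phi_t(y)+W_t\big).$$

Our potential is $W_t$. It is non-negative, since $X_t$ contains an optimum of $\mathscr P$. The function $D_t$ is convex, non-negative and lower semicontinuous. The algorithm computes none of these quantities.

**3.1 Lemma**
*For $\delta>0$, every non-empty subset of $u(X_t)$ on which $D_t\le\delta$ has width at most $\sqrt{2w\delta}$.*

*Proof.* Let $g'$ be another Gaussian vector and $s>0$. Since $g+sg'$ is distributed as $\sqrt{1+s^2}\,g$,

$$\mathsf E_{g'}\Phi_t(sg')\le W_t+(\sqrt{1+s^2}-1)w\le W_t+s^2w/2 .$$

If $D_t(z)\le\delta$, then $s\langle g',z\rangle\le\delta+\Phi_t(sg')-W_t$. The width is thus at most $\delta/s+sw/2$. Take $s=\sqrt{2\delta/w}$. □

**3.2 Lemma**
*Let $\Delta_t=\mathsf EW_t$. There is a universal constant $C_1$ such that, for all $t\le R$,*

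$$N\,\mathsf E\|u(\bar x_t)\|^2\le C_1w^2,\tag{6}$$

$$N\,\mathsf E\|u(\bar x_t)\|^2\le C_1w(\Delta_t-\Delta_{t+1})+C_1w^2/q,\tag{7}$$

$$\mathsf E\phi(\bar x_t)\le C_1w-\Delta_{t+1}.\tag{8}$$

*Proof.* Since $0\in u(X)$, every $z\in u(X)$ satisfies $w\ge\mathsf E\max(0,\langle g,z\rangle)=\|z\|/\sqrt{2\pi}$. Let

$$\rho=\mathsf{rad}(u(X_1)),\qquad \sigma^2=w^2+N\rho^2 .$$

Eq. (3), applied to $T_0$ and $u(X)$, gives $\mathsf E\sigma^2\le Cw^2$. This proves Eq. (6).

*The projector is fresh on $X_t$.* Recall that $A$ and $b$ are fixed. The phases before $t$ depend on $T$ only through the products $Tu_i$ and $T^\top(Tu_i)$. Let $\mathcal F$ be the $\sigma$-algebra generated by these products, by $T_0$, and by the Gaussian vectors of those phases. We write $\mathsf E_t$ for expectation given $\mathcal F$. The set $X_t$ is $\mathcal F$-measurable, and so are $\Phi_t$ and $D_t$.

Let $U$ be the span of the residuals $u_i$ of the earlier phases, and $Z=TU$. By Eq. (5), every $x\in X_t$ has $u(x)\perp U$ and $Tu(x)\perp Z$. Therefore

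$$Tu(x)=P_{Z^\perp}TP_{U^\perp}\,u(x)\qquad\text{for all }x\in X_t .$$

We have $\dim Z\le qR\le N$. By Lemma 2.2, conditionally on $\mathcal F$, the matrix $T$ acts on $u(X_t)$ as a Gaussian matrix with between $N$ and $2N$ rows. In particular, Eq. (3) gives

$$\mathsf E_t\sup_{x\in X_t}\|Tu(x)\|^2\le C\sigma^2.\tag{9}$$

*The decrease of the potential.* From now on $x_i,u_i,y_i,g_i$ refer to phase $t$. Let

$$\mu_i=\mathsf E[u_i\mid\mathcal F,T,g_1,\ldots,g_{i-1}],\qquad \bar\mu=\frac1q\sum_i\mu_i,\qquad \bar u=u(\bar x_t)=\frac1q\sum_iu_i .$$

All these vectors belong to the convex set $u(X_t)$. For every $y$, evaluation at $x_i$ gives

$$\max_{x\in X_t}\big(\langle g_i+y,u(x)\rangle-\phi(x)\big)\ge\max_{x\in X_t}\big(\langle g_i+y_i,u(x)\rangle-\phi(x)\big)+\langle y-y_i,u_i\rangle .$$

Averaging over $g_i$ shows that $\mu_i$ is a subgradient of $\Phi_t$ at $y_i$. By the second family of constraints in Eq. (5), $\langle y_i,u(x)\rangle$ vanishes on $X_{t+1}$, so $\Phi_t(y_i)\ge W_{t+1}$. Hence

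$$D_t(\mu_i)=\langle y_i,\mu_i\rangle-\Phi_t(y_i)+W_t\le\langle y_i,\mu_i\rangle+W_t-W_{t+1}.\tag{10}$$

The definition of $y_i$ gives the identity

$$\frac1q\sum_i\langle y_i,u_i\rangle=-\frac{\|T\bar u\|^2}{2w}+\frac1{2q^2w}\sum_i\|Tu_i\|^2.\tag{11}$$

Moreover $\mathsf E_t\langle y_i,\mu_i\rangle=\mathsf E_t\langle y_i,u_i\rangle$. We average Eq. (10) over $i$, and use the convexity of $D_t$ together with Eq. (9) and (11), to obtain

$$\mathsf E_t\Big(wD_t(\bar\mu)+\tfrac12\|T\bar u\|^2\Big)\le w\,\mathsf E_t(W_t-W_{t+1})+C\sigma^2/q.\tag{12}$$

*The true residual.* Given $\mathcal F$ and $T$, the vectors $u_i-\mu_i$ are martingale differences. Therefore

$$\mathsf E_t\|\bar u-\bar\mu\|^2\le\rho^2/q,\qquad \mathsf E_t\|T(\bar u-\bar\mu)\|^2\le C\sigma^2/q .$$

By Lemma 3.1, we may apply Lemma 2.3 to $\bar\mu$, conditionally on $\mathcal F$. Since $\rho^2\le N\rho^2/q\le\sigma^2/q$, we get

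$$N\,\mathsf E_t\|\bar u\|^2\le C\Big(\mathsf E_t\|T\bar u\|^2+w\,\mathsf E_tD_t(\bar\mu)+\sigma^2/q\Big).$$

Substituting Eq. (12) and taking expectations proves Eq. (7).

*The objective.* By the definitions of $x_i$ and $\Phi_t$,

$$\mathsf E\phi(x_i)=\mathsf E\langle g_i,u_i\rangle+\mathsf E\langle y_i,u_i\rangle-\mathsf E\Phi_t(y_i)\le w+\mathsf E\langle y_i,u_i\rangle-\Delta_{t+1}.$$

By Eq. (9) and (11), the average over $i$ of $\mathsf E\langle y_i,u_i\rangle$ is at most $Cw/q$. The convexity of $\phi$ now gives Eq. (8). □

### 3.3 The error bound

**3.3 Theorem**
*Let $\mathscr P$ be a feasible program as in Eq. (1), let $w>0$ satisfy $w\ge\omega(AX)$, and let $k,r\ge1$. Put*

$$\epsilon=\frac{w}{\sqrt{kr^3}}+\frac{w}{kr},$$

*so that $\epsilon\le2w/\sqrt{kr^3}$ when $r\le k$. For every $\beta>0$ there is a $(k,r)$-algorithm whose output $\hat x\in X$ satisfies*

$$\mathsf E\big(f(\hat x)-v(\mathscr P)+\beta\|A\hat x-b\|^2\big)\le C\beta\epsilon^2.\tag{13}$$

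*Suppose also that a number $\Lambda>0$ is known such that $f(x)+\Lambda\|Ax-b\|\ge v(\mathscr P)$ on $X$. Then the choice $\beta=\Lambda/\epsilon$ gives*

$$\mathsf E\|A\hat x-b\|^2\le C\epsilon^2,\qquad \mathsf E|f(\hat x)-v(\mathscr P)|\le C\Lambda\epsilon.\tag{14}$$

Any upper bound on the norm of a Lagrange multiplier of $Ax=b$ can serve as $\Lambda$. If $f$ is constant, any $\Lambda>0$ will do.

*Proof.* We first analyse the algorithm for general $N,R,q$. By the first family of constraints in Eq. (5), the residuals $u(\bar x_1),\ldots,u(\bar x_R)$ are pairwise orthogonal. Thus

$$h^2\|u(\hat x)\|^2=\sum_{t\le R}t^2\|u(\bar x_t)\|^2 .$$

Let $\bar\Delta=\frac1h\sum_{t\le R}t\,\Delta_{t+1}$. Since all $\Delta_t$ are non-negative,

$$\sum_{t=2}^Rt^2(\Delta_t-\Delta_{t+1})\le4\Delta_2+\sum_{t=3}^R(2t-1)\Delta_t\le4h\bar\Delta .$$

We use Eq. (6) for $t=1$, Eq. (7) for $t\ge2$, and $\sum_{t\le R}t^2\le hR$. This yields

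$$\frac{Nh}{4C_1w}\,\mathsf E\|u(\hat x)\|^2\le\bar\Delta+w\Big(1+\frac Rq\Big).$$

By Eq. (8) and convexity, $\mathsf E\phi(\hat x)\le C_1w-\bar\Delta$. The term $\bar\Delta$ cancels when we add these two inequalities. We choose $\kappa=Nh/(4C_1w\beta)$ and divide the sum by $\kappa$:

$$\mathsf E\big(f(\hat x)-v(\mathscr P)+\beta\|u(\hat x)\|^2\big)\le C\beta\,\frac{w^2}{N}\Big(\frac1{R^2}+\frac1{qR}\Big).\tag{15}$$

If $r\ge6$, take $R=\lfloor r/6\rfloor$, $N=kR$ and $q=\min(k,R)$. The random rows take at most $4R$ rounds and the phases at most $2R$. Eq. (15) then gives Eq. (13).

If $r<6$, take $N=k$ and return a minimizer of $f$ on $X_1$. This takes one round. We have $f(\hat x)\le v(\mathscr P)$, and $\mathsf E\|u(\hat x)\|^2\le Cw^2/k$ as in the proof of Eq. (6). So Eq. (13) holds again.

Finally, let $\beta=\Lambda/\epsilon$. Then

$$f(\hat x)-v(\mathscr P)\ge-\Lambda\|u(\hat x)\|\ge-\tfrac\beta2\|u(\hat x)\|^2-\tfrac\beta2\epsilon^2 .$$

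Together with Eq. (13), this gives the first bound of Eq. (14). The second follows from $|f(\hat x)-v(\mathscr P)|\le f(\hat x)-v(\mathscr P)+2\Lambda\|u(\hat x)\|$. □

## 4 Optimality of the error bound

We first show that a slightly underdetermined Gaussian system cannot be solved accurately in few rounds. The dimension must be proportional to $kr$, since a larger one would increase the width and weaken the final bound.

We write $M^\dagger$ for the pseudo-inverse of $M$. We use two known facts about an $m\times d$ Gaussian matrix $M$ with $m\ge2$ and $p=d-m\ge2$:

- $\mathsf E\|M^\dagger\|\le e\sqrt d/p$ [10, Prop. 10.2];
- $\mathsf{Prob}(\|M\|>3\sqrt d)\le e^{-d/2}$, by $\mathsf E\|M\|\le2\sqrt d$ and Gaussian concentration [19].

**4.1 Proposition**
*Let $p=1000k$, $m=6400pr$ and $d=m+p$. Let $M$ be an $m\times d$ Gaussian matrix and $a\in\mathbb R^m$ a fixed unit vector. Let $\hat z\in\mathbb R^d$ be the output of any $(k,r)$-algorithm accessing $M$. With probability at least $0.96$,*

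$$\|M\|\le3\sqrt d,\qquad\|M^\dagger a\|^2\le2/p,\qquad\|M\hat z-a\|\ge c/\sqrt r .$$

*Proof.* We condition on the randomness of the algorithm, and append a round $r+1$ which asks for $M\hat z$. Almost surely $M^\top$ is injective, and $z^*=M^\dagger a$ solves $Mz^*=a$.

We give the algorithm some extra information. We maintain subspaces $Y\subset\mathbb R^m$ and $Z\subset\mathbb R^d$, initially zero, which contain the submitted vectors and satisfy $M^\top Y\subset Z$. We reveal $M^\top$ on $Y$ and $M$ on $Z$, and denote by $\mathcal F$ all the information revealed so far. Let

$$E=(MZ)^\perp,\qquad L=M^\top E=\mathsf{range}(M^\top)\cap Z^\perp,\qquad\Theta=\|P_Lz^*\|^2 .$$

The subspace $E$ is $\mathcal F$-measurable. The quantity $\Theta$ can only decrease as $Z$ grows. We show that one round decreases it by at most $8/m$ in expectation.

*The update.* Since $M^\top$ is injective and maps $Y$ into $Z$ and $E$ into $Z^\perp$, we have $Y\cap E=\{0\}$. Split each vector $y$ submitted in the current round into components in $Y$, in $E$ and in $(Y+E)^\perp$. Let $V_1$ and $V_2$ be the spans of the second and third components. Let $F$ be the span of $P_{Z^\perp}M^\top V_2$ and of the projections on $Z^\perp$ of the submitted vectors of $\mathbb R^d$. The new subspaces are

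$$Y'=Y+V_1+V_2,\qquad Z'=Z+M^\top V_1+F.$$

They satisfy $M^\top Y'\subset Z'$, and $\dim Z'\le\dim Z+3k$. In particular $\dim Z+k+1\le m/2$ throughout.

All revealed information consists of adaptively chosen products. By Lemma 2.2, given $\mathcal F$, the block $H=P_{Z^\perp}M^\top P_{Y^\perp}$ is Gaussian. Since $M^\top Y\subset Z$, we have $M^\top y=HP_{Y^\perp}y$ for all $y\in E$.

*The loss due to $V_1$.* For an $\mathcal F$-measurable subspace $V\subset E$ of dimension $j\ge1$, let

$$\tau(V)=\max_{0\ne y\in V}\frac{\langle a,y\rangle^2}{\|P_{Y^\perp}y\|^2}.$$

We claim that, given $\mathcal F$,

$$\|P_{M^\top V}z^*\|^2=\max_{0\ne y\in V}\frac{\langle a,y\rangle^2}{\|M^\top y\|^2}\quad\text{is distributed as}\quad\frac{\tau(V)}{\chi^2_{d-\dim Z-j+1}}.\tag{16}$$

Indeed, choose a basis of $V$ whose projections on $Y^\perp$ are orthonormal, and whose vectors, except the first, are orthogonal to $a$. Their images under $M^\top$ are independent Gaussian vectors in $Z^\perp$. The maximum equals $\tau(V)$ divided by the squared distance from the first image to the span of the others, which proves the claim.

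At the start, Eq. (16) shows that $\Theta_0=\|z^*\|^2$ is distributed as $1/\chi^2_{p+1}$. Hence $\mathsf E\Theta\le1/(p-1)$ at all times. For $V=E$ we have $j\ge m-\dim Z$, so Jensen's inequality gives $\mathsf E[\Theta\mid\mathcal F]\ge\tau(E)/(p+1)$. It follows that $\mathsf E\tau(E)\le2$. For $V=V_1$ we have $j\le k$, and so

$$\mathsf E\|P_{M^\top V_1}z^*\|^2\le\mathsf E\,\frac{\tau(E)}{d-\dim Z-k-1}\le\frac4m .$$

*The loss due to $F$.* Let $L_1$ be the orthogonal complement of $M^\top V_1$ in $L$. It has dimension at least $m/2$, and the new value of $L$ is $L_1\cap F^\perp$.

Condition on $\mathcal F$, and let $B$ be the restriction of $M^\top$ to $E$. Since $V_2$ is orthogonal to $P_{Y^\perp}E$, the subspace $F$ is independent of $B$. Since $\langle z^*,By\rangle=\langle a,y\rangle$ for $y\in E$, the pair $(L_1,P_{L_1}z^*)$ is a function of $B$, and it rotates with $B$. The law of $B$ is invariant under rotations of $Z^\perp$. In computing the expected loss, we may therefore apply to $F$ an independent uniform rotation of $Z^\perp$.

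After this rotation, $L_1\cap F^\perp$ is a uniformly distributed subspace of $L_1$ of codimension at most $2k$. The expected loss is thus at most $(4k/m)\,\mathsf E\Theta\le4/m$.

*Conclusion.* Over $r+1$ rounds, the expected decrease of $\Theta$ is at most $16r/m=1/(400p)$. By the inequalities of Markov and Chebyshev and the two facts above, each of the following events has probability at least $0.99$:

$$\Theta_0-\Theta\le\frac1{4p},\qquad\frac1{2p}\le\Theta_0\le\frac2p,\qquad\|M^\dagger\|\le\frac{100e\sqrt d}p,\qquad\|M\|\le3\sqrt d .$$

Suppose they all hold. At the end $\hat z\in Z$ is orthogonal to $L\subset\mathsf{range}(M^\top)$, so

$$\frac1{2\sqrt p}\le\|P_L(z^*-\hat z)\|\le\|M^\dagger M(z^*-\hat z)\|\le\|M^\dagger\|\,\|a-M\hat z\|.$$

Hence $\|M\hat z-a\|\ge\sqrt{p/d}/(200e)\ge c/\sqrt r$. □

We now turn this system into an LP with the normalization of [20].

**4.2 Theorem**
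*Let $k,r\ge1$, and let $m$ and $d$ be as in Prop. 4.1, so that both are $O(kr)$. Let $n\ge d^2$ and $X=\{x\in\mathbb R^n\mid x\ge0\wedge\sum_jx_j\le1\}$. For every $(k,r)$-algorithm there is a feasible system $Ax=b\wedge x\in X$ with $m$ rows, in which $b$ and all columns of $A$ have norm at most $1$, such that with probability at least $0.96$*

$$\|A\hat x-b\|\ge c\,\sqrt{\frac{\min(\ln n,\,kr)}{kr^3}}.$$

*All such systems have $\omega(AX)\le w=\sqrt{2\ln(n+1)}$. In particular, for $n=d^2$ the residual is at least $c\,w/\sqrt{kr^3}$.*

*Proof.* Let $\ell=\min(kr,\lfloor\frac12\log_5n\rfloor)$. Split the coordinates of $\mathbb R^d$ into $J=\lceil d/\ell\rceil$ blocks of size at most $\ell$. The unit sphere of each block has a $\frac12$-net with at most $5^\ell$ points, whose convex hull contains the ball of radius $\frac12$ of that block. There are at most $d\sqrt n\le n$ points in total. Let them be the columns of a $d\times n$ matrix $Q$, with repetitions if necessary. By the Cauchy-Schwarz inequality, $QX$ contains the ball of radius $1/(2\sqrt J)$.

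With $M$ and $a$ as in Prop. 4.1, let

$$A=\frac{MQ}{3\sqrt d},\qquad b=\alpha a,\qquad\alpha=\frac19\sqrt{\frac p{dJ}}.$$

A product with $A$ or $A^\top$ costs one product with $M$ or $M^\top$. So Prop. 4.1 applies to $\hat z=Q\hat x/(3\alpha\sqrt d)$.

The first two inequalities of Prop. 4.1 concern $M$ alone. They imply that the columns of $A$ have norm at most $1$, and that $3\alpha\sqrt d\,M^\dagger a$ has norm at most $1/(2\sqrt J)$, so that the system is feasible. The third gives

$$\|A\hat x-b\|=\alpha\|M\hat z-a\|\ge\frac{c\,\alpha}{\sqrt r}\ge c\sqrt{\frac{\ell}{kr^3}}.$$

By averaging over $M$, there is a fixed $M$ satisfying the first two inequalities for which the third has probability at least $0.96$.

Finally, $AX$ is the convex hull of $n+1$ points of the unit ball, which gives the bound on its width. For $n=d^2$ we have $\ln(n+1)\le Ckr$. □

Thm. 3.3 and 4.2 together prove Eq. (2). They also determine the dependence on $n$ for the normalized feasibility LPs above. When $r\le k$, $n\ge d^2$ and $\ln n=O(kr)$, the optimal worst-case residual is $\Theta\big(\sqrt{\ln n/(kr^3)}\big)$.

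## 5 Practical applicability

### 5.1 Passes over the data

Suppose that the rows of $(A,b)$ are read sequentially from storage. One pass computes all the random rows. One further pass computes all the constraints in Eq. (5), because $u_i^\top A$ and $u_i^\top b$ are sums over the rows. The last phase needs no such pass.

Take $q=R\le\sqrt N$ in Eq. (15). Then $R$ passes achieve Eq. (13) and, given $\Lambda$, Eq. (14), with

$$\epsilon=\frac{w}{R\sqrt N}.$$

The algorithm stores $O(Nn)$ real numbers besides the workspace of the solver. A single projection would need $NR^2$ rows to offer the same guarantee through Eq. (3).

### 5.2 Some domains

The algorithm uses $X$ only through the bound $w$ and a solver for Eq. (4). The following standard bounds can be used, where $A_j$ denotes a column of $A$.

| Domain | Valid choice of $w$ |
|---|---|
| $x\ge0$, $\sum_jx_j\le\theta$ | $\theta\sqrt{2\ln(n+1)}\,\max_j\lVert A_j\rVert$ |
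| Polytope with $V$ vertices, e.g. of flows or matchings | $\sqrt{2\ln V}\ \mathsf{diam}(AX)$ |
| Box with unit sides, as in the dual of quantile regression | $\sum_j\lVert A_j\rVert/\sqrt{2\pi}$ |
| Positive semidefinite matrices of order $\nu$ and trace at most $\theta$, with symmetric constraint matrices $B_i$ [18] | $\theta\sqrt{2\ln(\nu+1)\,\lVert\sum_iB_i^2\rVert}$ |

### 5.3 Limitations

Our results count accesses to $A$ in exact arithmetic. The algorithm solves $qR$ projected programs, and we make no claim about running time. Only equality constraints are aggregated. When $r>k$, the two bounds differ by a factor of order $\sqrt{r/k}$, caused by the sampling error $1/q$ in Eq. (7). Whether this term can be removed for every convex domain remains open.
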